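# Generalization of flat minima and of the Gibbs algorithm at zero temperature in deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network is shown to generalize whenever the Hessian of its empirical loss has few sharp directions. If $R$ eigenvalues carry most of the trace, a margin bound of order $R^2/n$ holds, scaled by the usual product of spectral norms. It applies to every data distribution and every training algorithm, and contains neither the widths nor the input dimension. The exponent 2 is optimal: a construction from locally decodable codes shows that the classical rate $R/n$ is false for deep networks. For the Gibbs algorithm with square loss, whose PAC-Bayesian complexity diverges at zero temperature, the rate of divergence takes the place of $R$. It follows that the zero-temperature Gibbs algorithm learns a narrow teacher from a sample whose size depends neither on the width of the student nor on the density of the prior.

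## 1 Introduction

Whether flat minima generalize is an old question in the theory of neural networks (Hochreiter and Schmidhuber, 1997). Hessians of trained networks typically have a few large eigenvalues and a bulk near zero (Sagun et al., 2017). Linear models suggest that the number $R$ of large eigenvalues is the effective number of parameters, so that a sample of size $n\gg R$ should suffice (MacKay, 1992; Maddox et al., 2020). For a deep network this reasoning has a gap. The Hessian describes one point of the loss landscape, and that point was selected with the help of the data.

Maurer (2025) gave a rigorous benefit of flatness for the Gibbs algorithm. A single draw from the posterior has generalization error controlled by $\Lambda_\beta/n$, where $\Lambda_\beta$ is essentially the negative log-volume of the hypotheses which fit the sample as well as the draw. This bound stays finite at zero temperature if the minimizers have positive prior measure. For a network interpolating under the square loss they form a null set, and the bound diverges. The behaviour near such manifolds of minimizers, and the search for lower bounds, were left as open directions.

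For deep ReLU networks we prove that the sample complexity of flat minima is the *square* of the number of sharp directions.

- Theorem 3.1 bounds the error of every network in terms of $R^2/n$ and the sum of the remaining Hessian eigenvalues. For dense matrices of width $w$, the spectral margin bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) require $n\gg w^2$. Here $R$ replaces $w$.
- Theorem 5.1 shows that $R^2$ cannot be replaced by $R^{2-\varepsilon}$, even at the price of an arbitrary polynomial in the norms and in $\ln n$.
- Theorem 4.2 shows that at very low temperatures a Gibbs draw has at most about $\Lambda_\beta/\ln(1/\hat L)$ sharp directions. In the limit its error is controlled by the squared codimension of the set of minimizers.

Section 2 fixes notation, and Section 3 states and proves the main result. Section 4 interprets it for wide minima, low temperatures and narrow teachers. Section 5 gives the lower bound and Section 6 discusses related work.

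## 2 Preliminaries

A data point is $x=(z,y)$, with $z$ in the unit ball of $\mathbb R^d$ and $y\in\{-1,1\}$. Its law $\mu$ is arbitrary. The sample is $\mathbf x\sim\mu^n$ with $n\ge8$, and $\delta\in(0,1)$. Vectors carry the Euclidean norm and matrices the spectral norm. The letter $C$ denotes absolute constants, which may change between occurrences.

A *network* of depth $D$ is a tuple of matrices $h=(W_1,\dots,W_D)$. With $\sigma(t)=\max\{t,0\}$ it computes
$$u_0=z,\qquad u_l=\sigma(W_lu_{l-1})\quad(1\le l<D),\qquad f_h(z)=W_Du_{D-1}\in\mathbb R .$$
We write $M=M(h)=\prod_l\|W_l\|$ and
$$\operatorname{err}(h)=\mu\{yf_h(z)\le0\},\qquad \widehat{\operatorname{err}}_\tau(h,\mathbf x)=\tfrac1n|\{i:y_if_h(z_i)<\tau\}|,$$
$$\hat L(h,\mathbf x)=\frac1n\sum_i(f_h(z_i)-y_i)^2 .$$

A neuron is *open* at $z$ if its preactivation is positive. With the set of open neurons frozen, $f_h(z)$ is linear in each $W_l$. All gradients are taken in this sense, as in backpropagation. So there are vectors $\xi_l(z)$ with
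$$\nabla_{W_l}f_h(z)=\xi_l(z)\,u_{l-1}(z)^\top,\qquad f_h(z)=\langle\xi_l(z),W_lu_{l-1}(z)\rangle. \tag{1}$$
Let $J_l$ be the matrix whose $i$-th row is $\nabla_{W_l}f_h(z_i)$. With eigenvalues in decreasing order, define
$$H_l=\frac{\|W_l\|^2}{n}J_l^\top J_l,\qquad T_R(h,\mathbf x)=\sum_{l=1}^D\sum_{j>R}\lambda_j(H_l).$$
If no preactivation vanishes on the sample, $H_l$ is exactly $\|W_l\|^2/2$ times the $l$-th diagonal block of the Hessian of $\hat L$. Thus $T_R$ is the curvature which remains when the $R$ sharpest directions of each layer are removed.

We use the PAC-Bayesian theorem in the following form (Maurer, 2004, with the inversion of Tolstikhin and Seldin, 2013). Let $P$ be a fixed probability measure on a family of $[0,1]$-valued loss functions. With probability at least $1-\delta$, the true and empirical losses averaged over any probability measure $Q$ satisfy
$$L_Q\le\hat L_Q+\sqrt{2\hat L_QA}+2A,\qquad A=\frac{\mathrm{KL}(Q,P)+\ln(2\sqrt n/\delta)}n. \tag{2}$$

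## 3 A generalization bound for flat minima

**Theorem 3.1.** *With probability at least $1-\delta$ in $\mathbf x\sim\mu^n$, for all networks $h$ of any depth $D$ and any widths, all $\tau>0$ and all integers $R\ge1$,*
$$\operatorname{err}(h)\le\alpha+\sqrt{\alpha\gamma}+\gamma,$$
*where*
$$\alpha=\widehat{\operatorname{err}}_\tau(h,\mathbf x)+\frac{64DM^2\,T_R(h,\mathbf x)}{\tau^4},\qquad \gamma=\frac Cn\left(\frac{D^5M^2R^2\ln^2n}{\tau^2}+\ln\frac1\delta\right).$$

Flatness will force the hidden vectors of the training inputs to lie near $R$-dimensional subspaces. The hidden vectors of a test input might leave these subspaces, so we use a margin which is penalized when they do.

Suppose that all $\|W_l\|=1$. For $0\le l<D$ let $P_l$ be an orthogonal projection of rank at most $R$ in the space of $u_l$. Set
$$a_0=z,\qquad a_l=\sigma(W_lg_{l-1}),\qquad g_l=P_la_l,\qquad \rho_l=\|a_l-g_l\|.$$
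We call
$$\Psi(z,y)=y\,W_Dg_{D-1}-\sum_{l=0}^{D-1}\rho_l$$
a *projected margin* of depth $D$ and rank $R$. Projected margins have short random descriptions, however wide the network is.

**Lemma 3.2** (proof in Appendix B). *Let $D$, $R$ and $1/\epsilon$ be integers in $[1,n]$. There is a probability measure $P$ on real functions of $x$, depending only on $d,n,D,R,\epsilon$, with the following property. For every projected margin $\Psi$ of depth $D$ and rank $R$ there is a probability measure $Q$ such that*
$$\mathrm{KL}(Q,P)\le\frac{CD^5R^2\ln^2n}{\epsilon^2}\qquad\text{and}\qquad Q\{\tilde\Psi:|\tilde\Psi(x)-\Psi(x)|>\epsilon\}\le\frac1n\ \text{ for all }x.$$

*Proof of Theorem 3.1.* If $\tau>M$ then $\alpha\ge1$, so let $\tau\le M$. Dividing each $W_l$ by its norm and $\tau$ by $M$ leaves $\operatorname{err}(h)$, $\alpha$ and $\gamma$ unchanged. We may therefore assume $\|W_l\|=1$ and $\tau\le1$. We may also assume $\gamma<1$, so that $D$, $R$ and $6/\tau$ are at most $n$.

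*Step 1: flatness confines the hidden vectors.* Fix $l$ and abbreviate $\xi_i=\xi_l(z_i)$ and $u_i=u_{l-1}(z_i)$. Write $\xi_i=\|\xi_i\|e_i$ with unit vectors $e_i$. Let $E$ be the Gram matrix of the $e_i$ and $V$ that of the vectors $\|\xi_i\|u_i$. By (1), $J_lJ_l^\top$ is the entrywise product $E\circ V$.

Let $\Pi$ project onto the top $R$ eigenvectors of $E\circ V$. By Schur's product theorem, both $\Pi\circ E$ and $I-\Pi\circ E=(I-\Pi)\circ E$ are positive semidefinite. Also $\operatorname{tr}(\Pi\circ E)=R$. Hence
$$\sum_{j\le R}\lambda_j(E\circ V)=\operatorname{tr}\big((\Pi\circ E)V\big)\le\sum_{j\le R}\lambda_j(V).$$
The matrices $V$ and $E\circ V$ have the same trace, so $\sum_{j>R}\lambda_j(V)\le n\sum_{j>R}\lambda_j(H_l)$. The left side equals $\sum_i\|\xi_i\|^2\|(I-P_{l-1})u_i\|^2$, where $P_{l-1}$ projects onto the top $R$ principal directions of the vectors $\|\xi_i\|u_i$. By (1), $\|\xi_i\|\ge|f_h(z_i)|$.

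Put $d_l(z)=\|(I-P_l)u_l(z)\|$ and $\Delta^2=\sum_{l<D}d_l^2$. Summing over the layers gives
$$\frac1n\sum_if_h(z_i)^2\Delta(z_i)^2\le T_R. \tag{3}$$

*Step 2: comparison of margins.* Let $\Psi$ be the projected margin for these projections. We claim that for all $(z,y)$
$$yf_h(z)-4\sqrt D\,\Delta(z)\le\Psi(z,y)\le yf_h(z). \tag{4}$$
Let $r_l=\|u_l-g_l\|$, $r_{-1}=0$ and $w_l=u_l-a_l$. Then $\|w_l\|\le r_{l-1}$ and $r_l\le r_{l-1}+\rho_l$. Therefore $|f_h-W_Dg_{D-1}|\le\sum_l\rho_l$, and
$$yf_h-2\sum_l\rho_l\le\Psi\le yf_h.$$
Since $u_l-g_l=(I-P_l)u_l+P_lw_l$, we have $r_l^2=d_l^2+\|P_lw_l\|^2$. It follows that
$$\|(I-P_l)w_l\|^2\le r_{l-1}^2-r_l^2+d_l^2 .$$
These terms sum to at most $\Delta^2$. As $\rho_l\le d_l+\|(I-P_l)w_l\|$, the Cauchy–Schwarz inequality gives $\sum_l\rho_l\le2\sqrt D\,\Delta$. This proves (4).

A sample point with $y_if_h(z_i)\ge\tau$ and $\Psi(x_i)<\tau/2$ has $f_h(z_i)^2\Delta(z_i)^2>\tau^4/(64D)$. So (3) implies
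$$\tfrac1n|\{i:\Psi(x_i)<\tau/2\}|\le\alpha. \tag{5}$$

*Step 3: generalization of the projected margin.* For each of the $n^3$ triples $(D,R,1/\epsilon)$ in Lemma 3.2, apply (2) with confidence parameter $\delta/n^3$ to the corresponding $P$ and the losses $1\{\tilde\Psi(x)\le\epsilon\}$. With probability at least $1-\delta$ all these inequalities hold. This event does not depend on $h$ or $\tau$.

Choose $1/\epsilon=\lceil5/\tau\rceil$, so that $2\epsilon<\tau/2$, and take the measure $Q$ belonging to $\Psi$. By (4),
$$\operatorname{err}(h)\le\mu\{\Psi\le0\}\le L_Q+1/n .$$
By (5), $\hat L_Q\le\alpha+1/n$. Substitution in (2) gives the result. ∎

Three remarks are in order.

1. The bound can be evaluated at a given network. It needs the spectral norms, one backward pass per example, and the eigenvalues of the $n\times n$ matrices $J_lJ_l^\top$. No volume has to be estimated.

2. Neither exact interpolation nor exact low rank is required. For example, fix $D$, $M$ and $\tau$, and suppose that the margin error vanishes and $T_R=O(R^{-s})$. Then the error is of order $n^{-s/(s+2)}$ up to logarithms, at every width.

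3. Biases can be represented by a constant input coordinate and one constant neuron per layer. The incoming weights of these neurons must then be counted among the parameters in $H_l$.

## 4 Interpretation of Theorem 3.1

### 4.1 Wide minima

Dinh et al. (2017) make a minimum arbitrarily sharp by rescaling layers. If $W_l$ is replaced by $c_lW_l$, with $c_l>0$ and $\prod_lc_l=1$, neither $M$ nor any $H_l$ changes. Rescaling individual neurons preserves the ranks of the $H_l$. Since Theorem 3.1 is uniform in $h$, it can also be applied to the most favourable network which computes the same function.

For random labels every network has $\operatorname{err}(h)\ge1/2$. So if $n\ge C\ln(1/\delta)$, then with probability at least $1-\delta$ every interpolating network has a block $H_l$ of rank at least $\sqrt n/(CD^{5/2}M\ln n)$.

### 4.2 Low temperatures

Now fix an architecture with depth $D$, $m$ hidden neurons and $p$ weights. Let $\mathcal H=\{h:\|W_l\|\le B\text{ for all }l\}$. The prior $\pi$ is any probability measure on $\mathcal H$ with bounded density. We write this as $\pi\le e^a\nu$, where $\nu$ is the uniform distribution on the cube $[-B,B]^p$.

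The Gibbs posterior is $d\hat G_\beta(\mathbf x)=Z_\beta^{-1}e^{-\beta\hat L}d\pi$. Following Maurer (2025), set $\hat\varphi(r,\mathbf x)=\pi\{g:\hat L(g,\mathbf x)\le r\}$ and
$$\Lambda_\beta(h,\mathbf x)=\inf_{r\in\mathbb R}\Big(\beta r-\ln\hat\varphi\big(\hat L(h,\mathbf x)+r,\mathbf x\big)\Big).$$
As shown there, restricting the integral $Z_\beta$ to a sublevel set gives
$$\ln\frac{d\hat G_\beta(\mathbf x)}{d\pi}(h)\le\Lambda_\beta(h,\mathbf x). \tag{6}$$

The next lemma says that each sharp direction costs a factor $\sqrt s$ in the volume of networks with loss at most $s$. It needs no regularity of the set of minimizers. Put $b=2m+5\ln(Dnp)$.

**Lemma 4.1.** *For every sample $\mathbf x$, every $s>0$ and every integer $R\ge1$,*
$$\pi\{h:\hat L(h,\mathbf x)\le s,\ T_R(h,\mathbf x)>1/n\}\le e^a(e^bs)^{R/2}.$$

*Proof.* Let $h\in\mathcal H$ belong to this set and let $t=1/(Dn^2)$. Each $H_l$ has rank at most $n$, so $\lambda_R(H_l)\ge t$ for some $l$. The $R$-th singular value of $J_l$ is then at least $\sqrt{nt}/B$. By the Cauchy–Binet formula, some $R\times R$ minor of $J_l$ has absolute value at least
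$$\theta=(\sqrt{nt}/B)^R(np)^{-R/2}.$$

Fix the layer, the $R$ examples and $R$ weights of this minor, and the sets of open neurons at these examples. There are at most $D(np\,2^m)^R$ choices.

With these sets frozen and all other weights fixed, the $R$ outputs are an affine function of the $R$ chosen weights. Its determinant is the minor, which does not depend on $W_l$. Each output must lie within $\sqrt{ns}$ of its label. If the minor is at least $\theta$ in absolute value, this has conditional $\nu$-probability at most
$$\frac{(2\sqrt{ns})^R}{(2B)^R\theta}=(np\,s/t)^{R/2}.$$
Summing over the choices gives $D(4^mDn^5p^3s)^{R/2}\le(e^bs)^{R/2}$. ∎

**Theorem 4.2.** *Let $\beta>0$. With probability at least $1-\delta$ in $\mathbf x\sim\mu^n$ and $h\sim\hat G_\beta(\mathbf x)$, if $\hat L(h,\mathbf x)\le e^{-2b-2}$ then*
$$\operatorname{err}(h)\le\frac Cn\left(D^5M^2K^2\ln^2n+\ln\frac1\delta\right),\qquad K=\max\left\{1,\frac{\Lambda_\beta(h,\mathbf x)+a+\ln(32/\delta)}{\ln(1/\hat L(h,\mathbf x))}\right\}.$$

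*Proof.* Fix $\mathbf x$. The set $\{\hat L=0\}$ is null, because $f_h(z_1)=y_1$ confines $W_D$ to a proper affine subspace. For integers $k,R\ge1$ consider the set on which
$$\hat L\le e^{-b-k},\qquad T_R>1/n,\qquad\Lambda_\beta+a+\ln(32/\delta)\le kR/4 .$$
By (6) and Lemma 4.1 its posterior probability is at most $(\delta/32)e^{-kR/4}$. From $kR\ge k+R-1$ we get $\sum_{k,R}e^{-kR/4}<16$. So with probability at least $1-\delta/2$ the draw avoids all these sets.

Take $k=\lfloor\ln(1/\hat L)-b\rfloor\ge\frac12\ln(1/\hat L)$ and $R=\lceil8K\rceil$. The first and third conditions hold, so $T_R\le1/n$. Also $\hat L\le1/(4n)$, so $\widehat{\operatorname{err}}_{1/2}=0$. Apply Theorem 3.1 with $\tau=1/2$ and $\delta/2$. ∎

Only (6) was used about the algorithm. The theorem therefore holds for any stochastic algorithm with a density relative to $\pi$, with the log-density in place of $\Lambda_\beta$.

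### 4.3 The zero-temperature limit

Define the *codimension* of the set of interpolating networks by
$$c(\mathbf x)=\limsup_{r\to0}\frac{2\ln\hat\varphi(r,\mathbf x)}{\ln r}\in[0,\infty].$$
For a manifold of minimizers with positive prior density, off which the loss grows quadratically, this is the ordinary codimension. In analytic models it is twice the learning coefficient of Watanabe (2009), taken for the empirical loss.

**Corollary 4.3.** *With probability at least $1-\delta$ in $\mathbf x\sim\mu^n$,*
$$\lim_{\beta\to\infty}\hat G_\beta(\mathbf x)\left\{h:\operatorname{err}(h)>\frac Cn\Big(D^5B^{2D}(c(\mathbf x)+1)^2\ln^2n+\ln\frac1\delta\Big)\right\}=0.$$

*Proof.* We may assume $c=c(\mathbf x)<\infty$. Then
$$Z_\beta\ge e^{-1}\hat\varphi(1/\beta,\mathbf x)\ge\beta^{-c/2-o(1)}.$$
Let $R=\lfloor c\rfloor+1$. By Lemma 4.1,
$$\int_{\{T_R>1/n\}}e^{-\beta\hat L}d\pi\le\int_0^\infty\beta e^{-\beta s}e^a(e^bs)^{R/2}ds=O(\beta^{-R/2}).$$
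Since $R>c$, the posterior probability of $\{T_R>1/n\}$ tends to zero. That of $\{\hat L>1/(4n)\}$ is at most $e^{-\beta/(4n)}/Z_\beta$, which also tends to zero. Apply Theorem 3.1 with $\tau=1/2$ and $M\le B^D$. ∎

The bound is the same for all priors whose densities on $\mathcal H$ are bounded above and away from zero.

### 4.4 Margins and narrow teachers

For smooth overparametrized networks and generic real labels, the minimizers have codimension $n$ (Cooper, 2021), which would make Corollary 4.3 vacuous. Binary labels with a margin behave very differently.

Let $D\ge3$, and suppose that the first input coordinate always equals $1/2$. A *teacher of width $k$* is a network $h^*$ of depth $D-1$, with hidden widths at most $k$ and layer norms at most $B^*$, such that $yf_{h^*}(z)\ge2$ on the support of $\mu$. Suppose that $B\ge2B^*+3$ and that all hidden widths of $\mathcal H$ are at least $k+2$.

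**Proposition 4.4.** *If there is a teacher of width $k$, there are a ball $\mathcal N\subset\mathcal H$ with centre $h_0$ and an affine subspace $\mathcal S\ni h_0$ of codimension at most $R=d+3Dk$, such that $f_h(z)=y$ on the support of $\mu$ for all $h\in\mathcal N\cap\mathcal S$. For every sample from the support, $T_R(h_0,\mathbf x)=0$. If the prior density is bounded away from zero, then also $c(\mathbf x)\le R$.*

*Proof.* The first $D-2$ hidden layers of $h_0$ contain the teacher's hidden neurons and one neuron with constant value 1. The last hidden layer computes $\sigma(f_{h^*}+1)$, $\sigma(f_{h^*}-1)$ and the constant 1. The output is the first of these minus the other two, which equals $y$.

Every remaining neuron is *spare*. It has weight $-1/\sqrt m$ on the preceding constant neuron or coordinate, and its other incoming and outgoing weights are zero. All layer norms are less than $2B^*+3$.

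In a small ball $\mathcal N$ around $h_0$, the following holds throughout the support of $\mu$. The spare neurons are closed and the constant neurons are open. The first two neurons of the last hidden layer are both open if $y=1$ and both closed if $y=-1$.

Define $\mathcal S$ by fixing the incoming weights of the constant neurons, the difference of the incoming weights of those two neurons, and the output weights. Weights coming from spare neurons are left free. These are at most $d+(D-1)(k+1)+3\le R$ affine conditions, and they force $f_h(z)=y$ in $\mathcal N$.

They also force the output $y$ when the open neurons are frozen at those of $h_0$. So all gradients at $h_0$ are orthogonal to $\mathcal S$, and $T_R(h_0,\mathbf x)=0$.

Finally, $f_h(z)$ is Lipschitz in $h\in\mathcal H$, uniformly in $z$. Hence $\{\hat L\le r\}$ contains all points of $\mathcal N$ within a constant times $\sqrt r$ of $\mathcal S$. For $r\le1$ their volume is at least a constant times $r^{R/2}$. ∎

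Corollary 4.3 with $\delta/2$ and dominated convergence now give the following.

**Corollary 4.5.** *Suppose that there is a teacher of width $k$, and that the prior density on $\mathcal H$ is bounded above and away from zero. There is $\beta_0$ such that for every $\beta\ge\beta_0$, with probability at least $1-\delta$ in $\mathbf x\sim\mu^n$ and $h\sim\hat G_\beta(\mathbf x)$,*
$$\operatorname{err}(h)\le\frac Cn\left(D^5B^{2D}(d+Dk)^2\ln^2n+\ln\frac1\delta\right).$$

For $d\le k$ and fixed depth and norms, the sample complexity is of order $k^2$ up to logarithms. This is the number of weights in one $k\times k$ layer of the teacher. The widths of the student and the prior affect only $\beta_0$. The prior may even put almost all its mass on networks which overfit.

## 5 A lower bound

For a finite set $S$ of inputs and a labelling $s:S\to\{-1,1\}$, let $\mu_s$ be uniform on $\{(z,s(z)):z\in S\}$.

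**Theorem 5.1.** *Let $\varepsilon\in(0,1)$. For arbitrarily large $R$ there are a finite set $S$ and a class $\mathcal H$ of depth 5 with $B\le(\ln R)^{C/\varepsilon}$, such that the following holds whenever $n\le R^{2-\varepsilon}$.*

*(i) For every $s$ and every sample from $\mu_s$, some $h\in\mathcal H$ has $\hat L(h,\mathbf x)=0$, $T_R(h,\mathbf x)=0$ and $\operatorname{err}(h)\ge1/2$.*

*(ii) Every $\mu_s$ satisfies the assumptions of Proposition 4.4 with $d+3Dk\le R$. Yet every learning algorithm has expected error at least $1/4$ on some $\mu_s$.*

At $n=\lfloor R^{2-\varepsilon}\rfloor$ the norms are polylogarithmic in $n$. So the exponent 2 of $R$, $c(\mathbf x)$ and $d+Dk$ in Theorem 3.1 and Corollaries 4.3 and 4.5 cannot be lowered, whatever powers of the norms and of $\ln n$ are allowed.

The difficulty is to read one bit out of nearly $R^2$ stored bits without large spectral norms. We store the labels in a Reed–Muller code and run all its local decoding tests in parallel.

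**Proposition 5.2** (proof in Appendix C). *Let $t\ge2$ be an integer, $q\ge\max\{t,5\}$ a prime and $N=q^t$. The unit ball of $\mathbb R^{3N+1}$ contains a set $S$ of at least $N^2t^{-t}$ points, all with first coordinate $1/2$, with the following property. For every labelling $s$, some network of depth 4, with widths at most $q^CN$ and layer norms at most $q^C$, satisfies $s(z)f_h(z)\ge2$ on $S$.*

*Proof of Theorem 5.1.* Let $j=\lceil2/\varepsilon\rceil$, let $t$ be large, and choose a prime $q\in[t^j,2t^j]$. Then $|S|\ge N^{2-1/j}$. Use the networks of Proposition 5.2 as teachers in Proposition 4.4. This is possible with $D=5$, $B=q^C$ and $R=q^CN=N^{1+C/t}$, for an integer constant $C$. For large $t$ we have $|S|\ge2R^{2-\varepsilon}$. The bound on $B$ follows from $t\le\ln R$.

For (i), apply Proposition 4.4 to the labelling which agrees with $s$ on the sample and with $-s$ elsewhere. For (ii), draw $s$ uniformly at random. Given the sample, the labels of at least half of $S$ are still independent fair signs. ∎

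## 6 Related work

The complexity $\Lambda_\beta$ and inequality (6) are from Maurer (2025). Maurer et al. (2026) express the log-density as an integral over temperatures. That quantity also diverges when the posterior concentrates on a null set.

Buzaglo et al. (2024) prove that random quantized interpolators learn narrow teachers, with a sample complexity which grows with the number of student neurons. Yoshida et al. (2025) obtain exact recovery from a dimension count, for analytic models with real-valued labels. Vaintrob and Hänni (2026) prove width-robust learnability for bounded activations and Gaussian mean-field priors, at inverse temperatures proportional to the width. Nagayasu and Watanabe (2023) used closed ReLU neurons to bound learning coefficients, as we do in Proposition 4.4.

Guarantees from the trace of the Hessian are known for specific problems, such as matrix recovery (Ding et al., 2024). Vardhan et al. (2026) study flatness for multi-index targets. Wen et al. (2023) show that the benefit of flatness depends on the architecture, and in particular on biases. Andriushchenko et al. (2023) observed that sharpness-aware training produces low-rank features. The matrix inequality behind this implication in Step 1 is due to Bapat and Sunder (1985).

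Steps 2 and 3 are closest to the compression bounds of Arora et al. (2018) and Suzuki et al. (2020). The former apply to the compressed network. The latter use low-rank hidden covariances for the original network, but depend on the widths. Proving margin bounds by random sampling goes back to Schapire et al. (1998). Importance sampling in networks appears in Baykal et al. (2019), and Wei and Ma (2019) build data-dependent properties into the loss.

Yun et al. (2019) memorize $n$ labels with about $\sqrt n$ neurons, without control of the norms. Under spectral constraints, Golowich et al. (2018) give a lower bound corresponding to a sample size linear in the width. Proposition 5.2 raises the exponent to $2-\varepsilon$. The decoding identity we use is classical (see Yekhanin, 2012), and Briët et al. (2017) connect locally decodable codes to the failure of uniform convergence.

## 7 Conclusion and future directions

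Up to polynomial factors in depth, norms and logarithms, $R^2$ examples suffice for a deep ReLU network with $R$ sharp directions, and no smaller power of $R$ does. The same law holds for the zero-temperature Gibbs algorithm, with the codimension of the minimizers in the role of $R$.

Two limitations remain. Like other spectral margin bounds, Theorem 3.1 contains the product $M$, and we do not claim that it is numerically small for networks used in practice. The results on the Gibbs algorithm require a training loss which is exponentially small in the number of neurons, and they say nothing about the cost of sampling. Theorem 3.1 has no such requirement, so any control of $T_R$ along gradient-based training would give a width-independent guarantee for that algorithm.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $D,\ m,\ p$ | depth, number of hidden neurons, number of weights |
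| $M,\ B$ | product of spectral norms, bound on each norm in $\mathcal H$ |
| $\operatorname{err},\ \widehat{\operatorname{err}}_\tau,\ \hat L$ | true error, empirical margin error, empirical square loss |
| $H_l,\ T_R$ | normalized Hessian block, sum of eigenvalues beyond the $R$-th |
| $\Psi$ | projected margin |
| $\hat\varphi,\ \Lambda_\beta$ | prior volume of a sublevel set, complexity of a Gibbs draw |
| $c(\mathbf x)$ | codimension of the interpolating networks |

## B Proof of Lemma 3.2

We use two standard facts.

**(F1)** Let $X_1,\dots,X_N$ be iid in $\mathbb R^r$ with $\|X_1\|\le b$ and $\mathbb E\|X_1\|^2\le s^2$. Their mean is further than $t$ from $\mathbb EX_1$ with probability at most $(r+1)\exp(-Nt^2/(2s^2+2bt))$ (Tropp, 2012, Theorem 1.6).

**(F2)** Let $\Phi$ have $N$ rows and iid $\mathcal N(0,1/N)$ entries, let $E$ be a subspace of dimension $r$, and let $\eta\le1$. If $N\ge C(r+t)/\eta^2$, then with probability at least $1-2e^{-t}$,
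$$|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le\tfrac\eta2\|v\|\|v'\|\quad\text{for all }v,v'\in E$$
(Vershynin, 2018, Theorem 4.6.1).

Put $\eta=\epsilon/(7D^2)$ and $N=\lceil CR\eta^{-2}\ln n\rceil$.

*Coordinates.* Write $P_l=U_lU_l^\top$, where $U_l$ has orthonormal columns, padded with zero columns to a total of $R$. The vector $v_l=U_l^\top a_l$ lies in the unit ball $\mathbb B$ of $\mathbb R^R$. With $U=U_l$, layer $l$ produces
$$(v_l,\rho_l)=\big(U^\top w,\ \|w-UU^\top w\|\big).$$
Here $w=z$ if $l=0$. If $l\ge1$, then $w=\sigma(Av_{l-1})$ with $A=W_lU_{l-1}$, and both outputs are 1-Lipschitz in $v_{l-1}$. The squared Frobenius norms of $A$ and $U$ are at most $R$.

*Sketching one layer.* Fix the input of the layer. We draw two independent random matrices $\Phi,\Phi'$ with $N$ rows. Let $\tilde v$ be the nearest point of $\mathbb B$ to $(\Phi U)^\top\Phi w$, and let $\tilde\rho=\|\Phi'w-\Phi'U\tilde v\|$. Put $w'=w-U\tilde v$, so that $\|w'\|\le2$. We claim that the matrices can be drawn so that, with probability at least $1-n^{-2}$,
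$$\|\tilde v-U^\top w\|\le\eta\qquad\text{and}\qquad\big|\tilde\rho-\|w'\|\big|\le\eta. \tag{7}$$

For $l=0$ take Gaussian matrices and apply (F2) to the span of $z$ and the columns of $U$. On the resulting event, $\Phi U$, $\Phi'U$, $\Phi z$ and $\Phi'z$ also have norm at most 2.

For $l\ge1$ let $A_j,U_j$ denote the rows, and choose a probability vector with
$$p_j\ge\frac{\|A_j\|^2+\|U_j\|^2}{2R}.$$
The rows of $\Phi$ and $\Phi'$ are independent copies of $e_J^\top/\sqrt{Np_J}$, where $J\sim(p_j)$ and $e_j$ is the $j$-th coordinate vector. Note that $|w_j|\le\|A_j\|$ and $\|w\|\le1$.

The vector $(\Phi U)^\top\Phi w$ is a mean of $N$ copies of $U_Jw_J/p_J$. These have expectation $U^\top w$, norm at most $R$ and second moment at most $2R$. By (F1), the first part of (7) fails with probability at most $(R+1)e^{-N\eta^2/(6R)}$.

Given $\Phi$, the number $\tilde\rho^2$ is a mean of $N$ copies of $(w'_J)^2/p_J$. These lie in $[0,4R]$ and have expectation $\|w'\|^2$. By (F1),
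$$\big|\tilde\rho^2-\|w'\|^2\big|\le\eta\max\{\|w'\|,\eta\},$$
except with probability $2e^{-N\eta^2/(16R)}$. This implies the second part of (7), and the claim follows from the choice of $N$.

*Rounding.* For $l\ge1$, positive homogeneity gives $\Phi\sigma(Av)=\sigma(\Phi Av)$. The sketched layer is therefore determined by the four $N\times R$ matrices $\Phi A$, $\Phi U$, $\Phi'A$ and $\Phi'U$, whose entries lie in $[-2,2]$. For $l=0$ it is determined by $\Phi U$, $\Phi'U$ and the two Gaussian matrices.

Round the entries of all these $N\times R$ matrices to the grid $[-2,2]\cap n^{-C}\mathbb Z$. On the events above, $(\tilde v,\tilde\rho)$ is Lipschitz in the entries, with a constant polynomial in $N$ and $R$. Since $N$, $R$ and $1/\eta$ are bounded by fixed powers of $n$, rounding changes the outputs by at most $\eta$ if $C$ is large enough. So for each fixed input, with probability at least $1-n^{-2}$, both outputs of the rounded layer are within $3\eta$ of the exact ones.

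*Composition.* Sketch the layers independently and compose them. The input of each layer is independent of that layer's sketch, and the exact layers are 1-Lipschitz. By induction, for each fixed $z$, with probability at least $1-D/n^2\ge1-1/n$,
$$\|\tilde v_l-v_l\|\le3(l+1)\eta,\qquad|\tilde\rho_l-\rho_l|\le3(l+1)\eta\qquad(0\le l<D).$$
Round the row vector $W_DU_{D-1}$ to $\tilde W$ on the same grid, and set $\tilde\Psi=y\tilde W\tilde v_{D-1}-\sum_l\tilde\rho_l$. Then $|\tilde\Psi-\Psi|\le(1+3D+3D^2)\eta\le\epsilon$.

The function $\tilde\Psi$ is specified by two Gaussian $N\times d$ matrices, whose law does not depend on $\Psi$, and a string of at most $4DNR$ grid values. Let $Q$ be their joint law. Under $P$, let the Gaussian matrices have the same law, and let the string be independent and uniform. Then
$$\mathrm{KL}(Q,P)\le CDNR\ln n\le CD^5R^2\epsilon^{-2}\ln^2n. \qquad ∎$$

## C Proof of Proposition 5.2

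*The code.* Let $G=\mathbb F_q^t$ and $\omega=e^{2\pi\mathrm i/q}$. The polynomials of total degree at most $q-2$ form a space of functions on $G$ of dimension
$$\binom{q-2+t}{t}\ge(q/t)^t=Nt^{-t}.$$
So there is a set $I\subseteq G$ of at least this size on which they take arbitrary prescribed values. Since $\sum_{\lambda\in\mathbb F_q}\lambda^j=0$ for $0\le j\le q-2$, each such polynomial $c$ satisfies
$$\sum_{\lambda\ne0}c(i+\lambda w)=-c(i)\qquad\text{for all }i,w\in G. \tag{8}$$

*The inputs.* Let $\chi_i(\xi)=\omega^{\langle\xi,i\rangle}$ for $\xi\in G$, and let $e_a$ be the coordinate vectors of $\mathbb R^G$. The set $S$ consists of the points
$$z_{a,i}=\tfrac12\big(1,\ e_a,\ N^{-1/2}\operatorname{Re}\chi_i,\ N^{-1/2}\operatorname{Im}\chi_i\big),\qquad a\in G,\ i\in I.$$
They have squared norm $3/4$. Given $s$, choose for each $a$ a polynomial $c_a$ of degree at most $q-2$ with $c_a(i)=0$ if $s(z_{a,i})=1$, and $c_a(i)=1$ otherwise.

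*Storing the labels.* Write $c_a=c_a^1+c_a^2$, where the values $c_a^1(w)$ are independent and uniform in $\mathbb F_q$. The values $c_a^2(w)$ are then also independent and uniform. For $r=1,2$ put
$$V_a^r(w)=\omega^{c_a^r(w)},\qquad\hat V_a^r(\xi)=N^{-1/2}\sum_wV_a^r(w)\,\omega^{-\langle\xi,w\rangle}.$$

An $N\times N$ matrix with independent, centred entries bounded by 1 has norm at most $C\sqrt N$ with probability at least $0.9$ (Vershynin, 2018, Theorem 4.4.5, applied to real and imaginary parts). By Hoeffding's inequality and a union bound, with probability at least $0.9$ all $|\hat V_a^r(\xi)|$ are at most $C\sqrt{\ln N}\le Cq$. The Fourier transform is unitary. We can therefore fix the $c_a^r$ so that $|\hat V_a^r(\xi)|\le Cq$ everywhere, and so that for each $r$ the matrix with columns $\hat V_a^r/\sqrt N$ has norm at most $C$.

*Pointwise operations.* The network represents a function $F$ on $G$ by the vector $F/\sqrt N$, with real and imaginary parts stored separately. Euclidean norms are then root mean squares over $G$.

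Call a ReLU network with one hidden layer and biases a *gadget* if its size, weights and biases are at most $q^C$. A gadget can be applied at all points of $G$ in parallel, by keeping its weights and dividing its biases by $\sqrt N$. The resulting weight matrices are block diagonal, and both they and the bias vectors have norm at most $q^C$. The biases are supplied by the first input coordinate and one constant neuron per layer.

*The network.* On input $z_{a,i}$ it performs the following steps.

1. A linear map of norm at most $C$ produces $\hat V_a^1$, $\hat V_a^2$ and $\chi_i$.

2. A gadget computes each product $\hat V_a^r(\xi)\chi_i(\xi)$ with error at most $q^{-7}$. It uses $4uv=(u+v)^2-(u-v)^2$ and a piecewise linear interpolation of the square on $[-Cq,Cq]$.

3. The inverse Fourier transform yields functions $F^r$ within $q^{-7}$, in root mean square, of $w\mapsto V_a^r(i+w)$.

4. A gadget applies the function
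$$\operatorname{ind}(\zeta)=\sum_{j=0}^{q-1}j\,\frac{\sigma\big(\operatorname{Re}(\zeta\omega^{-j})-\cos(2\pi/q)\big)}{1-\cos(2\pi/q)} .$$
It satisfies $\operatorname{ind}(\omega^j)=j$ for $0\le j<q$. It is $q^4$-Lipschitz, because $1-\cos(2\pi/q)\ge8/q^2$.

5. A linear map forms $\Sigma(w)=\sum_{r=1,2}\sum_{\lambda\ne0}\operatorname{ind}(F^r(\lambda w))$. Its norm is at most $2q$, since each $w\mapsto\lambda w$ permutes $G$.

6. A gadget applies a 6-Lipschitz piecewise linear function which equals $3$ at the multiples of $q$ in $[0,2q^2]$ and $-3$ at the other integers of this interval.

7. The output is the average over $w\in G$, a linear functional of norm 1.

If step 2 were exact, then by (8) every $\Sigma(w)$ would be an integer in $[0,2q^2]$ congruent to $-c_a(i)$ modulo $q$. The output would be $3s(z_{a,i})$. The error in step 2 changes it by at most $6\cdot2q\cdot q^4\cdot q^{-7}<1$. Hence $s(z)f_h(z)\ge2$ on $S$.

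Only steps 2, 4 and 6 use hidden layers. Merging consecutive linear maps gives a network of depth 4, with widths at most $q^CN$ and layer norms at most $q^C$. ∎
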